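# Sharp Error Analysis for Sign Recovery by Vector-Valued Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract—** *Liu and Liao bounded the error with which the vector-valued regularized least-squares algorithm (RLS) learns the signs of the regression function of a $d$-class problem. We determine how far their bound can be improved. Our results are worst-case over bounded operator-valued kernels, under a source condition of order $0<\beta\le1$ with a fixed, sufficiently large radius. Under a small hard margin $\tau$, and for $0\le\epsilon\lesssim\tau^{1/\beta}$, recovering all signs outside a set of measure $\epsilon$ with confidence $1-\delta\ge7/8$ takes a sample of order $\tau^{-2-1/\beta}[\log(1/\delta)+\min\{\log(1/\epsilon),\tau^{-1/\beta}\}]$. RLS attains this order and no algorithm improves it. Hence their rate cannot be improved with constants uniform in the Tsybakov exponent $q$. For each fixed $q$ it can, and we find the exact exponent of RLS, which has three regimes. Finally, we construct a kernel for which their $\pm1$ coding fails at exact recovery, for every regularization parameter, on a sample of order $d^{1/\beta}$ times the size that suffices for the one-hot coding.*

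**Keywords:** Lower bounds, vector-valued regularized least-squares algorithm, multi-class classification, hard margin, label coding

## 1. Introduction

The signs of an RLS estimator can be analyzed through its error in the norm of the reproducing kernel Hilbert space (RKHS). In [2], this is done for two classes. In [1], Liu and Liao extend the argument to $d$ classes and operator-valued kernels. For approximation order $\beta$ and Tsybakov exponent $q$, they obtain the rate $n^{-q\beta/(2\beta+2)}$. Under a hard margin $\tau$, their estimates recover every sign from a sample of order $\tau^{-2-2/\beta}$.

Margin conditions have been used in several other ways. In [3], pointwise tail bounds are converted into fast rates, and we use that idea below. In [4], [5], exponential convergence is proved under a hard margin. In [6], [7], it is extended to structured and multi-class prediction, with kernel estimates that pass through the uniform norm.

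The lower bounds and exact rates known to us address different questions. In [8], [9], they concern regression norms, and their hypotheses need not have a margin. In [10], they concern the excess classification risk over Sobolev spaces. In [11], scaling laws for ridge classification are derived for Gaussian features.

In this paper we give matching upper and lower bounds for the sign error of [1], with no assumption on the eigenvalues of the kernel. We first prove tail bounds for the sample error that do not involve $d$. From them we obtain the minimax sample size for exact and almost exact recovery under a small hard margin. Exact recovery needs the order $\tau^{-2-2/\beta}$, so no uniform-norm guarantee can start earlier. The error nevertheless decays exponentially on the much smaller scale $\tau^{-2-1/\beta}$. We then find the exact worst-case exponent of RLS for every $q>0$ and $0<\beta\le1$. Lastly, we show that the coding of [1] can be polynomially worse in $d$ than the one-hot coding or the simplex coding of [12].

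Section 2 fixes the notation. Section 3 bounds the sample error, Section 4 gives the classification results, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries and Notations

Let $d\ge3$. As in [1], class $k$ is coded by $l_k=2e_k-\mathbf 1\in\mathbb R^d$, where $\mathbf 1=(1,\dots,1)$. The sample $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from $\rho$, whose marginal is $\rho_{\mathcal X}$. If $p(x)$ is the vector of class probabilities, the regression function is $f_\rho=2p-\mathbf 1$. Superscripts denote components, $|v|_\infty=\max_j|v^j|$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_{\mathcal X};\mathbb R^d)$.

### 2.1 Vector-Valued RKHS

Let $K$ be a measurable operator-valued positive definite kernel with separable RKHS $\mathcal H_K$ [13], normalized so that $\|K(x,x)\|\le1$. We write $K_xv=K(\cdot,x)v$. Then $f(x)=K_x^*f$ and $\|f(x)\|\le\|f\|_K$.

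We use the usual symmetry $K(x,t)^*=K(t,x)$. The definition in [1] also asks that each value of $K$ be self-adjoint, although the proofs there do not need this. All our examples have that property except the one in Theorem 4.

On $\mathcal H_K$ we define
$$L_K=\int K_xK_x^*\,d\rho_{\mathcal X}(x),\qquad L_{\boldsymbol x}=\frac1n\sum_{i=1}^nK_{x_i}K_{x_i}^*.$$
Thus $0\preceq L_K\preceq I$ and $\|f\|_\rho=\|L_K^{1/2}f\|_K$.

### 2.2 The Algorithm and the Source Condition

For $f_\rho\in\mathcal H_K$, the RLS estimator and its population version are
$$f_{\boldsymbol z,\lambda}=(L_{\boldsymbol x}+\lambda)^{-1}\frac1n\sum_{i=1}^nK_{x_i}y_i,\qquad f_\lambda=(L_K+\lambda)^{-1}L_Kf_\rho .$$
We put $\Delta=f_{\boldsymbol z,\lambda}-f_\lambda$ and $r_\lambda=f_\rho-f_\lambda=\lambda(L_K+\lambda)^{-1}f_\rho$.

**Definition 1:** For $0<\beta\le1$, a function satisfies the *source condition with radius $R$* if it equals $L_K^\beta g$ for some $\|g\|_K\le R$. The class $\mathcal P(\beta,R)$ consists of all pairs $(K,\rho)$, on any input space, for which $f_\rho$ satisfies this condition.

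On this class the spectral theorem gives
$$\|r_\lambda\|_K\le R\lambda^\beta,\qquad \|r_\lambda\|_\rho\le R\lambda^{\min\{\beta+1/2,\,1\}},\qquad \|r_\lambda\|_\rho^2\le R^2\min\{\lambda,1\}.\tag{1}$$
The first inequality is the hypothesis of [1, Theorem 2]. Our lower bounds therefore also hold under that hypothesis. Our upper bounds use Definition 1, which is the range condition of [1, Remark 1].

**Remark 1:** We always have $\|r_\lambda\|_K\ge\frac{\lambda}{1+\lambda}\|f_\rho\|_K$, so the hypothesis of [1] cannot hold with $\beta>1$. Also, $\langle f_\rho(x),\mathbf 1\rangle=2-d$, so $\mathcal P(\beta,R)$ is empty unless $R\ge(d-2)/\sqrt d$. The condition $R\ge16\sqrt d$ used below is thus necessary up to its constant.

## 3. Error Bounds for Vector-Valued RLS

In [1, Theorem 1], $\|\Delta\|_K$ is bounded by $6\sqrt d\log(2/\delta)/(\sqrt n\lambda)$ for this coding. The next theorem treats one component at one point, all components at one point, and the RKHS norm. The three bounds have the same exponent and differ only in their prefactors.

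**Theorem 1:** Let $f_\rho\in\mathcal H_K$, $x\in\mathcal X$ and $1\le j\le d$. For every $\lambda>0$,
$$\mathbb E|\Delta^j(x)|^2\le\frac1{n\lambda}+\frac{\|r_\lambda\|_\rho^2}{n\lambda^2},\qquad \mathbb E\|\Delta\|_K^2\le\frac{4+\|r_\lambda\|_\rho^2}{n\lambda^2}.\tag{2}$$
Suppose also that $\lambda\le1$, $\|r_\lambda\|_K\le1$ and $\|r_\lambda\|_\rho\le\sqrt\lambda$. Then, for $0<s\le1$,
$$\mathbb P\{|\Delta^j(x)|\ge s\}\le4\,e^{-n\lambda s^2/32},\tag{3}$$
$$\mathbb P\{|\Delta(x)|_\infty\ge s\}\le9\lambda^{-1}e^{-n\lambda s^2/32},\tag{4}$$
$$\mathbb P\{\|\Delta\|_K\ge s\}\le2e^{1/\lambda}e^{-n\lambda s^2/32}.\tag{5}$$

*Proof:* This is proved in Appendix.A. ∎

For scalar kernels, the order $1/(n\lambda)$ of the pointwise noise variance is familiar; see, for example, [14]. In (4), a union bound over components would cost a factor $d$. We avoid it by grouping the components according to their variances.

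## 4. Application to Multi-Class Classification

With $\mathrm{sgn}(0)=1$, we measure the misclassification set of [1]:
$$\mathrm{err}(f)=\rho_{\mathcal X}\{x:\ \mathrm{sgn}f^j(x)\ne\mathrm{sgn}f_\rho^j(x)\text{ for some }j\}.$$
The quantity $\|\mathrm{sgn}f-\mathrm{sgn}f_\rho\|_\rho^2$ lies between $4\,\mathrm{err}(f)$ and $4d\,\mathrm{err}(f)$.

**Definition 2** ([1], [2])**:** Let $M(x)=\min_j|f_\rho^j(x)|$. The *Tsybakov function* is $S(C)=\rho_{\mathcal X}\{M\le C\}$, and the *$q$-coefficient* is $a_q=\sup_{0<C<1}S(C)/C^q$. The distribution has *hard margin* $\tau$ if $M\ge\tau$ almost surely.

### 4.1 The Sample Size under a Hard Margin

Put
$$\lambda_\tau=\Big(\frac{\tau}{2R}\Big)^{1/\beta},\qquad n^*(\epsilon,\delta)=\frac1{\tau^2\lambda_\tau}\left[\log\frac1\delta+\min\Big\{\log\frac1\epsilon,\frac1{\lambda_\tau}\Big\}\right].$$
The value $\epsilon=0$ is allowed and corresponds to exact recovery.

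**Theorem 2:** Let $0<\beta\le1$, $R\ge16\sqrt d$, $0<\tau\le2^{-8}$, $0\le\epsilon\le\lambda_\tau$ and $0<\delta\le1/8$. Consider the requirement that $\mathrm{err}\le\epsilon$ with confidence $1-\delta$, for every pair in $\mathcal P(\beta,R)$ with hard margin $\tau$.

(i) Suppose $\tau\le R^{1-2\beta}$, which is automatic for $\beta\le1/2$. Then $f_{\boldsymbol z,\lambda_\tau}$ meets the requirement for $n\ge Cn^*(\epsilon,\delta)$, where $C$ is an absolute constant.

(ii) Every algorithm that meets the requirement has $n\ge c_\beta n^*(\epsilon,\delta)$, where $c_\beta>0$ depends only on $\beta$. This holds even if the algorithm is randomized and knows $K$ and $\rho_{\mathcal X}$.

*Proof:* Take $\lambda=\lambda_\tau$. By (1), $\|r_\lambda\|_K\le\tau/2$ and $\|r_\lambda\|_\rho\le\sqrt\lambda$. For $\beta>1/2$, the second bound uses $\lambda\le R^{-2}$, which follows from the condition on $\tau$.

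A wrong sign at $x$ therefore forces $|\Delta(x)|_\infty\ge\tau/2$. By (4) with Fubini's theorem, and by (5),
$$\mathbb E\,\mathrm{err}(f_{\boldsymbol z,\lambda})\le9\lambda^{-1}e^{-n\lambda\tau^2/128},\qquad \mathbb P\{\mathrm{err}(f_{\boldsymbol z,\lambda})>0\}\le2e^{1/\lambda}e^{-n\lambda\tau^2/128}.$$
Markov's inequality and $\epsilon\le\lambda$ give
$$\mathbb P\{\mathrm{err}(f_{\boldsymbol z,\lambda})>\epsilon\}\le\min\{9\epsilon^{-2},\,2e^{1/\lambda}\}\,e^{-n\lambda\tau^2/128}.$$
This proves (i). Part (ii) is proved in Appendix.B. ∎

**Remark 2:** For exact recovery at fixed confidence, the extra condition in (i) is not needed. By (2) and Markov's inequality, $\mathrm{err}(f_{\boldsymbol z,\lambda_\tau})=0$ with confidence $7/8$ whenever $n\ge160/(\tau\lambda_\tau)^2$. This holds for every radius $R$.

For exact recovery, [1, Theorem 1] asks for a sample of order $d\log^2(2/\delta)/(\tau\lambda_\tau)^2$. Under the conditions of Theorem 2, the correct order is
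$$\frac1{\tau^2\lambda_\tau^2}+\frac{\log(1/\delta)}{\tau^2\lambda_\tau}.$$
Exact recovery thus costs as much as accuracy $e^{-1/\lambda_\tau}$. At fixed confidence, accuracy $\lambda_\tau$ is cheaper by a factor of almost $1/\lambda_\tau$.

The bound in [1, Corollary 2] has the form $C_0a_q(Qn^{-\theta})^q$, where $\theta=\beta/(2\beta+2)$ and $C_0,Q$ do not depend on $q$. Among bounds of this form, its exponent is the best possible.

**Corollary 1:** Let $0<\beta\le1$ and $R\ge16\sqrt d$. Suppose $C_0,Q,\theta>0$ are such that, for every $q$ and $n$, some algorithm achieves $\mathrm{err}\le C_0a_q(Qn^{-\theta})^q$ with confidence $7/8$ throughout $\mathcal P(\beta,R)$. Then $\theta\le\beta/(2\beta+2)$.

*Proof:* For large $n$ put $\tau=2Qn^{-\theta}$. A hard margin $\tau$ implies $a_q\le\tau^{-q}$, so the assumed bound is at most $C_02^{-q}$. Choose $q$ to make this at most $e^{-1/\lambda_\tau}$. Theorem 2(ii) then gives $n\ge c\,n^{\theta(2+2/\beta)}$ for all large $n$. ∎

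### 4.2 The Exact Exponent for a Fixed Tsybakov Exponent

When the constants may depend on $q$, the exponent can always be raised. Define
$$\gamma=\begin{cases}\beta,& q\beta\ge1,\\[2pt] \dfrac{2\beta+1}{q+2},& q\beta<1,\ \beta\le1/2,\\[6pt] \dfrac1{1+q(1-\beta)},& q\beta<1,\ \beta>1/2.\end{cases}$$

**Theorem 3:** Fix $d$, $0<\beta\le1$, $R\ge16\sqrt d$, $q>0$ and $A\ge4^q$. As $n\to\infty$,
$$\inf_{\lambda>0}\ \sup_{(K,\rho)\in\mathcal P(\beta,R),\ a_q\le A}\mathbb E\,\mathrm{err}(f_{\boldsymbol z,\lambda})\asymp n^{-q\gamma/(2\gamma+1)},$$
with constants depending on $\beta,R,q,A$. When $q\beta\ge1$, the lower bound holds for every algorithm.

*Proof:* The lower bound is proved in Appendix.B. Here and there we use
$$t=n^{-\gamma/(2\gamma+1)},\qquad\lambda_n=t^{1/\gamma},\qquad\text{so that}\quad n\lambda_nt^2=1.\tag{6}$$
Take $\lambda=\lambda_n$. By (1), the conditions of Theorem 1 hold for large $n$. We claim that
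$$\rho_{\mathcal X}\{|r_\lambda|_\infty>2Rt\}\le t^q.\tag{7}$$
In the first regime, $\|r_\lambda\|_K\le Rt$. In the second, $\|r_\lambda\|_\rho^2\le R^2t^{q+2}$, and Chebyshev's inequality applies. In the third, write $r_\lambda=r^++r^-$ by splitting the spectrum of $L_K$ into the parts above and below $\sigma=t^q$. Then
$$\|r^+\|_K\le R\lambda\sigma^{\beta-1}=Rt,\qquad\|r^-\|_\rho\le R\lambda\sigma^{\beta-1/2}=Rt^{1+q/2}.$$
Chebyshev's inequality for $r^-$ gives (7).

Now let $x$ satisfy $M(x)>4Rt$ and $|r_\lambda(x)|_\infty\le2Rt$. The remaining points have measure $O(t^q)$. A wrong sign in component $j$ at $x$ forces $|\Delta^j(x)|\ge|f_\rho^j(x)|/2$. At most three classes have probability above $1/4$, and all the others have $|f^j_\rho(x)|\ge1/2$. By (3) and (4), the probability of a wrong sign at $x$ is at most
$$12\,e^{-M(x)^2/(128t^2)}+9\lambda^{-1}e^{-1/(512t^2)}.$$
The second term is $o(t^q)$. The integral of the first over $\mathcal X$ is
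$$12\int_0^\infty S(t\sqrt{128v})\,e^{-v}dv=O(t^q).\qquad∎$$

Since $\gamma\ge\beta$, the exponent always exceeds that of [1]. For example, at $\beta=1/2$ the rate $n^{-1/6}$ becomes $n^{-2/7}$ when $q=1$, and $n^{-1/3}$ becomes $n^{-1/2}$ when $q=2$.

**Remark 3:** The $L^2$ bound in (1) stops improving at $\beta=1/2$. The worst-case sign error keeps improving until $\beta=1$, for every $q$.

### 4.3 The Cost of the Coding

For $a\ge0$, we may run RLS on the labels $2e_k-a\mathbf 1$ and add $(a-1)\mathbf 1$ to its output. Up to scale, $a=0$ is the one-hot coding and $a=2/d$ is the simplex coding. The coding of [1] is $a=1$.

When $K$ is a scalar kernel times the identity, all these choices give the same classifier $\arg\max_jf_{\boldsymbol z,\lambda}^j$. For general kernels they do not. To compare them, we impose the source condition on $p$ and on the constant unit vector $\mathbf 1/\sqrt d$.

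**Theorem 4:** Let $0<\beta\le1$ and $0<\tau\le2^{-8}$. Consider pairs $(K,\rho)$ with hard margin $\tau$ for which both $p$ and $\mathbf 1/\sqrt d$ satisfy the source condition with radius $R_0$.

(i) With offset $a$ and a suitable $\lambda$, RLS achieves $\mathrm{err}=0$ with confidence $7/8$ once
$$n\ge160\,\tau^{-2}\big(2R_0(2+a\sqrt d)/\tau\big)^{2/\beta}.$$

(ii) There are absolute constants $R_0,d_0$ with the following property. For every $d\ge d_0$, there are such a pair and a sample size $n\ge c_\beta d^{1/\beta}\tau^{-2-2/\beta}$ at which, with probability at least $7/8$, the coding $a=1$ gives $\mathrm{err}(f_{\boldsymbol z,\lambda})>0$ for all $\lambda>0$ simultaneously. On the same event, every classifier $\arg\max_jf^j_{\boldsymbol z,\lambda}$ differs from the Bayes rule on a set of positive measure.

*Proof:* The offset does not change the noise, so (2) holds for the regression function $2p-a\mathbf 1$. This function has source radius $R_0(2+a\sqrt d)$, and Remark 2 gives (i). Part (ii) is proved in Appendix.C. ∎

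For the one-hot and simplex codings, the sample size in (i) is bounded independently of $d$. For the coding of [1], the factor $d^{1/\beta}$ in (i) is sharp, and tuning $\lambda$ on the data cannot remove it.

## 5. Conclusion

Under a source condition, the classification exponent of [1] is optimal among bounds with constants uniform in $q$, and it is suboptimal for every fixed $q$. In the sample size for exact recovery, one factor $d$ can be removed. The remaining factor $d^{1/\beta}$ can be caused by the coding alone.

Theorem 2 does not cover $\epsilon>\lambda_\tau$. For $\beta>1/2$ and $\tau>R^{1-2\beta}$, we have matched its lower bound only for exact recovery at fixed confidence. When $q\beta<1$, Theorem 3 concerns RLS alone. Our examples depend on $n$ or $\tau$, so they do not exclude faster convergence for a fixed distribution.

## Appendix.A

**Lemma 1** ([2, Lemma 2])**:** Let $\phi_1,\dots,\phi_n$ be independent copies of a random vector $\phi$ in a Hilbert space, with $\|\phi\|\le1$ and $\mathbb E\|\phi\|^2\le\sigma^2$. With probability at least $1-2e^{-v}$,
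$$\Big\|\frac1n\sum_i\phi_i-\mathbb E\phi\Big\|\le\frac{2v}n+\sqrt{\frac{2\sigma^2v}n}.$$

**Lemma 2** ([15, Theorem 6.7])**:** Let $F$ be a function of independent random variables, and let $F_i$ be its infimum over the $i$-th variable. If $\sum_i(F-F_i)^2\le v$ almost surely, then $\mathbb P\{F\ge\mathbb EF+s\}\le e^{-s^2/(2v)}$ for all $s>0$.

*Proof of Theorem 1:* Let $\xi_i=y_i-f_\rho(x_i)$ and $A_i=\frac1n(L_{\boldsymbol x}+\lambda)^{-1}K_{x_i}$. As in [1], [2], the identity $\lambda f_\lambda=L_Kr_\lambda$ gives
$$\Delta=Z+W,\qquad Z=\sum_iA_i\xi_i,\qquad W=(L_{\boldsymbol x}+\lambda)^{-1}(L_{\boldsymbol x}-L_K)r_\lambda .$$

*The noise term.* Condition on the inputs. The $\xi_i$ are then independent and centered, with $\mathbb E\|\xi_i\|^2=4(1-\|p(x_i)\|^2)\le4$. Each $\xi_i$ ranges over a set of diameter at most $\sqrt8$. For $\|h\|_K\le1$,
$$\sum_i\|A_i^*h\|^2=\frac1n\langle h,L_{\boldsymbol x}(L_{\boldsymbol x}+\lambda)^{-2}h\rangle_K\le\frac1{4n\lambda}.\tag{8}$$
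Taking $h=K_xe_j$, and also using $\|A_i\|\le1/(n\lambda)$, we get
$$\mathbb E|Z^j(x)|^2\le\frac1{n\lambda},\qquad\sum_j\mathbb E|Z^j(x)|^2\le\mathbb E\|Z\|_K^2\le\frac4{n\lambda^2}.\tag{9}$$

Let $P$ be a linear contraction from $\mathcal H_K$ to a Hilbert space, possibly depending on the inputs. Put $F=\|PZ\|$ and $h=P^*PZ/F$, with $h=0$ if $F=0$. Then $F=\langle h,Z\rangle_K$, and $\|PZ'\|\ge\langle h,Z'\rangle_K$ for every $Z'$. Hence $F-F_i\le\sqrt8\|A_i^*h\|$.

By (8), Lemma 2 applies with $v=2/(n\lambda)$. Since $(s/2-\mathbb EF)_+^2\ge s^2/8-\mathbb EF^2$, we obtain
$$\mathbb P\{F\ge s/2\}\le\exp\big(n\lambda\,\mathbb EF^2/4\big)\,e^{-n\lambda s^2/32}.\tag{10}$$
By (9), the prefactor is at most $e^{1/4}$ for $F=|Z^j(x)|$, and at most $e^{1/\lambda}$ for $F=\|Z\|_K$.

For $|Z(x)|_\infty$, go through the components in order, and close a group as soon as its total variance reaches $4/(n\lambda)$. By (9), there are at most $1+1/\lambda$ groups, and each has total variance at most $5/(n\lambda)$. Apply (10) to the Euclidean norm of each group. For $\lambda\le1$, a union bound gives the prefactor $2e^{5/4}/\lambda\le7/\lambda$.

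*The design term.* Put $\phi_i=K_{x_i}r_\lambda(x_i)$. Then
$$\|W\|_K\le\frac1\lambda\Big\|\frac1n\sum_i\phi_i-\mathbb E\phi_1\Big\|_K,\qquad\|\phi_i\|_K\le\|r_\lambda\|_K,\qquad\mathbb E\|\phi_i\|_K^2\le\|r_\lambda\|_\rho^2.$$
Thus $\mathbb E\|W\|_K^2\le\|r_\lambda\|_\rho^2/(n\lambda^2)$. Since $W$ depends only on the inputs and $Z$ is conditionally centered, (2) follows from (9).

Under the additional hypotheses, apply Lemma 1 with $\sigma^2=\lambda$ and $v=n\lambda s^2/32$. It gives $\|W\|_K\le s^2/16+s/4<s/2$, except with probability $2e^{-n\lambda s^2/32}$. Adding this to the three bounds for $Z$ proves (3)–(5). ∎

## Appendix.B

**A common model.** The input space is a finite set of points $x=(x^0,x')$ in the unit ball of $\mathbb R\times\mathbb R^m$. Let $e'_1,\dots,e'_m$ be the standard basis of $\mathbb R^m$. For a unit vector $v$, the *pair $(s,v)$ of mass $\nu$* consists of the two points $(s,\pm v/2)$, each of mass $\nu/2$.

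Every example contains a pair of direction $e'_j$ and mass $\mu$ for each $j\le m$. All unassigned mass, which will be at least $1/2$, lies at the *anchor* $(1/2,0)$. By symmetry,
$$\mathbb E[xx^\top]=\Sigma_0\oplus\Sigma_1,\qquad\Sigma_0\ge1/8,\qquad\Sigma_1\succeq(\mu/4)I.$$

Let $u=(e_1-e_2)/\sqrt2$, and take
$$K(x,\tilde x)=\langle x,\tilde x\rangle uu^\top+(I-uu^\top).$$
Only classes 1 and 2 occur, and we record them as $\omega=1$ and $\omega=-1$. For a parameter $w\in\mathbb R^m$, let
$$\mathbb E[\omega\mid x]=\eta(x)=x^0+\langle w,x'\rangle .$$
Then $f_\rho=(\eta,-\eta,-1,\dots,-1)$ and $M=|\eta|$.

The operator $L_K$ acts as $\Sigma_0\oplus\Sigma_1$ on linear functions times $u$, and as the identity on constants orthogonal to $u$. The squared source radius of $f_\rho$ is therefore at most $128+2\|w\|^2(4/\mu)^{2\beta}+d$. Since $R\ge16\sqrt d$, the example lies in $\mathcal P(\beta,R)$ whenever
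$$\|w\|(4/\mu)^\beta\le R/2.\tag{11}$$

The RLS problem splits in the same way. Its first component is the scalar ridge fit $\hat\eta(x)=\hat ax^0+\langle\hat w,x'\rangle$ to the labels $\omega_i$. This fit satisfies $\sum_i\hat\eta(x_i)^2\le n$ and $\|(\hat a,\hat w)\|\le1/\lambda$. So if at least $n/4$ inputs fall on the anchor, then for every $\lambda$,
$$|\hat a|\le\min\{4,1/\lambda\}.\tag{12}$$

The next lemma uses the standard reduction to testing [16]. Its hypotheses share one marginal and all keep the margin. Each of them changes the sign at a single point.

**Lemma 3:** Let $\beta,R,\tau,\delta$ be as in Theorem 2. Put $\mu=(64\tau/R)^{1/\beta}$ and $m=\lfloor1/(4\mu)\rfloor$. Let $V\subset\mathbb R^m$ consist of $N\ge2$ unit vectors with $|\langle v,\tilde v\rangle|\le1/2$ for $v\ne\tilde v$. Let $\nu>0$ satisfy $\nu\sum_{v\in V}vv^\top\preceq\mu I$.

Then $\mathcal P(\beta,R)$ contains $N$ examples with a common kernel and marginal, with hard margin $\tau$, and with $M\ge1/4$ outside a set of measure $N\nu$, such that the following holds. Any algorithm that achieves $\mathrm{err}<\nu/2$ with confidence $1-\delta$ on all of them has
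$$n\ge\frac{\log((N-1)/\delta)}{600\,\mu\tau^2}.$$

*Proof:* Use the pairs $(1/2,e'_j)$ of mass $\mu$, and the *test pairs* $(3\tau,v)$, $v\in V$, of mass $\nu$. Taking traces gives $N\nu\le m\mu\le1/4$, so the anchor has mass at least $1/2$. Also, $\Sigma_1\preceq(\mu/2)I$.

Hypothesis $v$ has $w=8\tau v$, which satisfies (11). Under it, $\eta=-\tau$ at $(3\tau,-v/2)$. At every other test point $\eta\in[\tau,7\tau]$, and elsewhere $\eta\in[1/4,3/4]$.

The Kullback–Leibler divergence between $\pm1$ variables with means $\eta$ and $\tilde\eta$ is at most $(\eta-\tilde\eta)^2/(1-\tilde\eta^2)$. So the divergence between two hypotheses, for the whole sample, is at most
$$n\cdot\frac{16}7\cdot\frac\mu2(16\tau)^2\le300\,n\mu\tau^2.$$

Let $E_v$ be the event that the output has error below $\nu/2$ with respect to hypothesis $v$. On $E_v$, every test point receives the signs of that hypothesis, so these events are disjoint. Fix $v_0\in V$. Some $v\ne v_0$ has $\mathbb P_{v_0}(E_v)\le\delta/(N-1)$, while $\mathbb P_v(E_v)\ge1-\delta$. By data processing and $\delta\le1/8$,
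$$300\,n\mu\tau^2\ge(1-\delta)\log\frac{N-1}\delta-\log2\ge\frac12\log\frac{N-1}\delta.\qquad∎$$

*Proof of Theorem 2(ii):* In Lemma 3 we have $\mu=128^{1/\beta}\lambda_\tau\le1/100$ and $m\ge25$.

Suppose first that $\epsilon\ge\mu^3$. Take $V=\{e'_1,\dots,e'_m\}$ and $\nu=\mu$. Then $\epsilon<\nu/2$, and $\log(m-1)\ge\frac12\log(1/\mu)\ge\frac16\log(1/\epsilon)$.

Suppose next that $\epsilon<\mu^3$. Take
$$N=\lfloor\min\{e^{m/16},\epsilon^{-1/3}\}\rfloor\ge4,\qquad\nu=\mu/N.$$
Two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ have inner product above $1/2$ in absolute value with probability at most $2e^{-m/8}$. A union bound therefore gives a suitable set $V$. Again $\epsilon<\nu/2$, and $\log(N-1)$ is at least a constant times $\min\{1/\mu,\log(1/\epsilon)\}$.

In both cases Lemma 3 gives the claim. ∎

*Proof of the lower bound in Theorem 3:* Let $t$ and $\lambda_n$ be as in (6), with $n$ large. Every example below has the following form for some $s_0>0$: $M\ge s_0$ everywhere, and $M\ge1/4$ outside a set of measure at most $s_0^q$. Hence $a_q\le4^q$.

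Suppose that $q\beta\ge1$. Use Lemma 3 with $V=\{e'_1,e'_2\}$, $\delta=1/8$, $\tau=c_0t$ and $\nu=\min\{\mu,\tau^q/2\}$. For a small constant $c_0$ we have $600n\mu\tau^2<\log8$. So every algorithm has expected error at least $\nu/16$ on one of the two examples. This is of order $t^q$, because $q\ge1/\beta$.

Suppose from now on that $q\beta<1$. Then $q\gamma<1$, so $\lambda_n=o(t^q)$. Put $B=2048(4+R^2)$.

*Case 1: $\lambda\le B\lambda_n$.* Take
$$\mu=B\lambda_n,\qquad\tau=\frac1{50\sqrt{n\mu}}\asymp t,\qquad m=\lfloor\tau^q/\mu\rfloor,\qquad w=0,$$
and use the pairs $(\tau,e'_j)$ of mass $\mu$. Let $n_j$ count the inputs in pair $j$, and put $U=2\sum_i\omega_ix'_i$ and $U'=2\sum_ix'_i$. The normal equation for $\hat w_j$ is
$$(n_j+4n\lambda)\hat w_j=2(U_j-\tau\hat aU'_j).\tag{13}$$

Fix $j$. With probability $1-o(1)$, both (12) and $n_j\le2n\mu$ hold. If both points of pair $j$ then receive the right sign, we have $|\hat w_j|\le2\tau\hat a\le8\tau$. Since $|U'_j|\le n_j$, equation (13) gives
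$$|U_j|\le32\,\tau n\mu<\sqrt{n\mu/2}.$$

However, $U_j$ is a sum of independent symmetric variables in $\{0,\pm1\}$, with $\mathbb EU_j^2=n\mu$ and $\mathbb EU_j^4\le4(n\mu)^2$. The Paley–Zygmund inequality gives $\mathbb P\{U_j^2\ge n\mu/2\}\ge1/16$. The expected error is therefore at least $(1/16-o(1))\,m\mu/2\asymp t^q$.

*Case 2: $\lambda>B\lambda_n$.* Use the pairs $(s,e'_j)$ of mass $\mu$, with $w=2(s+t)\sum_je'_j$ and
$$(\mu,m,s)=\begin{cases}(\lambda_n,\ \lfloor t^q/\lambda_n\rfloor,\ t),&\beta\le1/2,\\(t^q,\ 1,\ t^{q\beta}),&\beta>1/2.\end{cases}$$
The left side of (11) is at most $8+o(1)$, so (11) holds.

At each point $x=(s,-e'_j/2)$ we have $\eta(x)=-t$, while
$$f_\lambda^1(x)=\frac{s\Sigma_0}{\Sigma_0+\lambda}-\frac{(s+t)\mu}{\mu+4\lambda}\ge\frac{\Sigma_0}{\Sigma_0+\lambda}\left[s-(s+t)\frac{1+8\lambda}{1+4\lambda/\mu}\right].$$
The bracket increases with $\lambda$, so we evaluate it at $\lambda=B\lambda_n$. For $\beta\le1/2$, the fraction inside it is at most $1/4$. For $\beta>1/2$, that fraction is $1-(4B+o(1))\lambda_n/\mu$, and $s\lambda_n/\mu=t$. In either case the bracket is at least $t/2$. Hence
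$$f^1_\lambda(x)\ge\frac t{16(1+\lambda)}.$$

By (1) and (2), $\mathbb E|\Delta^1(x)|^2\le2(4+R^2)/(n\lambda(1+\lambda))$. Chebyshev's inequality and (6) now give
$$\mathbb P\{\hat\eta(x)<0\}\le512(4+R^2)(\lambda_n+1/B)\le1/2.$$
The expected error is at least $m\mu/4\asymp t^q$. Both cases are uniform in $\lambda$, which completes the proof. ∎

## Appendix.C

*Proof of Theorem 4(ii):* Put
$$D=\sqrt{d-2},\quad h=\frac{40\tau}D,\quad\mu=h^{1/\beta},\quad m=\Big\lfloor\frac1{4\mu}\Big\rfloor,\quad n=\lfloor(200\tau\mu)^{-2}\rfloor.$$
Then $n$ has the stated order and $n\ge\mu^{-2}$. Moreover, $\mu\le1/D\to0$ as $d\to\infty$, uniformly in $\tau$ and $\beta$.

*The distribution.* We use the input space and labels of Appendix.B, with $\eta(x)=x^0$. The marginal has the anchor, the pairs $(\tau,e'_j)$ of mass $\mu$, and the point $x_c=(1/4,0)$ of mass $\mu$.

It also has *rare points*, each of positive mass, whose total mass $\nu$ is chosen below. These are $x_*=(\tau,0)$ and the pairs $(\tau,v)$, where $v$ runs over a finite $1/2$-net of the unit sphere that avoids the vectors $\pm e'_j$. The hard margin is $\tau$, and the Bayes rule is class 1 everywhere.

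*The kernel.* Besides $u$, we use the orthonormal vectors
$$\bar u=\frac{e_1+e_2}{\sqrt2},\qquad o=\frac{e_3+\dots+e_d}D,\qquad o'=\frac{e_3-e_4}{\sqrt2}.$$
Let $\chi(x_c)=o'$, $\chi(x_*)=-u$, and $\chi=0$ elsewhere. The RKHS consists of the functions
$$f(x)=\langle\vartheta,x\rangle u+\sigma\bar u+\alpha o+(\zeta-h\alpha)\chi(x),$$
normed by the Euclidean norm of $(\vartheta,\sigma,\alpha,\zeta)$. Its kernel satisfies $\|K(x,x)\|\le9$. Dividing the kernel by 9 only relabels $\lambda$ and multiplies source radii by at most 27. We may therefore work with the undivided kernel.

*The source condition.* At $\nu=0$, the operator $L_K$ is positive definite and block diagonal. Its blocks are $\Sigma_0\oplus\Sigma_1$ for $\vartheta$, the number 1 for $\sigma$, and
$$G=\begin{pmatrix}1+\mu h^2&-\mu h\\-\mu h&\mu\end{pmatrix}$$
for $(\alpha,\zeta)$. Hence $\bar u$ and $p=(\bar u+x^0u)/\sqrt2$ have source radius at most 8.

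The constant function $o$ has $(\alpha,\zeta)=(1,h)$, which is within $3h$ of the first column of $G$. The matrix $G$ has determinant $\mu$ and trace at most 3, so its eigenvalues lie in $[\mu/3,3]$. The source radius of $o$ is therefore at most $3+3h(3/\mu)^\beta\le12$.

Since $\mathbf 1=\sqrt2\,\bar u+Do$, both required radii are bounded by an absolute constant. By continuity, this remains true for small $\nu>0$. We fix such a $\nu$ with $n\nu\le1/100$.

*A good event.* Let $n_j,U,U'$ be as in (13), and let $\hat\mu$ be the empirical frequency of $x_c$. For large $d$, the following hold together with probability at least $7/8$:

- No rare point is sampled, and (12) holds.
- $\hat\mu\le2\mu$ and $\max_jn_j\le2n\mu$.
- $\|U\|\ge0.4\sqrt n$ and $\|U'\|\le\sqrt n$.

The first item follows from $n\nu\le1/100$ and the law of large numbers. The second follows from Chernoff's bound, because $n\mu\ge1/\mu$. For the third, omit the rare points from the sums defining $U$ and $U'$. Each of $\|U\|^2$ and $\|U'\|^2$ then has mean $nm\mu\sim n/4$ and variance at most $n+2n^2m\mu^2=o(n^2)$.

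On this event the RLS problem splits into blocks, since the labels are $\sqrt2\,\omega_iu-Do$. Its solution has $\vartheta=\sqrt2(\hat a,\hat w)$ and $\sigma=0$, and (13) holds. It suffices to find, for each $\lambda$, a rare point at which the $u$-component of the solution is negative. At such a point $f^1_{\boldsymbol z,\lambda}<0<f^2_{\boldsymbol z,\lambda}$, so both the signs and the classifier are wrong.

*Small $\lambda$.* If $\lambda\le\mu$, then (12) and (13) give
$$\|\hat w\|\ge\frac{\|U\|-4\tau\|U'\|}{3n\mu}\ge\frac1{12\sqrt n\,\mu}>16\tau.$$
Some net vector has $\langle v,\hat w\rangle\ge\|\hat w\|/2$. At the rare point $(\tau,-v/2)$ we obtain $\hat\eta\le4\tau-\|\hat w\|/4<0$.

*Large $\lambda$.* The parameters $(\alpha,\zeta)$ minimize
$$(\alpha+D)^2+\hat\mu(\zeta-h\alpha)^2+\lambda(\alpha^2+\zeta^2).$$
Solving first for $\zeta$ and then for $\alpha$ gives
$$\zeta-h\alpha=-\frac{\lambda h\alpha}{\hat\mu+\lambda},\qquad-\alpha=\frac D{1+\lambda+h^2\hat\mu\lambda/(\hat\mu+\lambda)}\ge\frac D{2+\lambda}.$$
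For $\lambda\ge\mu$, it follows that $\zeta-h\alpha\ge40\tau/(3(2+\lambda))$. By (12), $|\hat a|\le9/(2+\lambda)$. The $u$-component at $x_*$ is therefore
$$\sqrt2\,\tau\hat a-(\zeta-h\alpha)\le\frac{(9\sqrt2-40/3)\,\tau}{2+\lambda}<0.\qquad∎$$
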